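\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Nearly Optimal Approximation Schemes for Kernel-$k$-means with Non-Euclidean Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much time is needed to find nearly optimal
kernel-$k$-means clusters when the kernel matrix is not positive semidefinite.
If the distances satisfy the triangle inequality, a $(1+\eps)$-approximation
can be found in time $n^{1+o(1)}2^{\tilde O(k/\eps^2)}$, without any embedding.
Under the Gap Exponential Time Hypothesis the exponent $k/\eps^2$ is necessary,
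although $k/\eps$ suffices for Euclidean kernels, and any fixed relaxation of
the triangle inequality rules out such a scheme. Up to logarithmic factors, we
also find the optimal exponent in all intermediate cases, in terms of the
additive constant that makes the data Euclidean. The same proofs reduce the best
known dependence on $k$ for metric min-sum clustering from doubly to singly
exponential, and show that the exponent $1/\eps^2$ in the approximation schemes
for dense Max-Cut is optimal.
\end{abstract}

\section{The Problem}

The cost minimized by kernel-$k$-means can be written in terms of pairwise
distances alone. It is therefore defined for any table of dissimilarities,
including edit distances, path lengths in a graph and other data that admit no
Euclidean feature space. The kernel matrix of such data has negative
eigenvalues, and the usual arguments about cluster centers fail.

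The standard remedy is to add a constant $2\sigma$ to all squared distances
between distinct objects \cite{Lingoes}. For large enough $\sigma$ the data
become Euclidean, and the optimal clustering does not change
\cite{Roth,Klopotek}. K{\l}opotek \cite{Klopotek} bases the validity of
kernel-$k$-means for non-Euclidean kernels on this fact.

This argument concerns the exact optimum, which is NP-hard to find. Efficient
algorithms guarantee a small \emph{relative} error, and the shift may inflate all
costs so much that every clustering becomes nearly optimal. Three questions
arise.
\begin{itemize}
\item[(1)] Which property of the kernel matrix is really needed to compute
nearly optimal clusters?
\item[(2)] How much more time does this take than for Euclidean kernels?
\item[(3)] When is shifting, followed by a Euclidean algorithm, the best method?
\end{itemize}

Let $n$ be the number of objects, let $\OPT$ be the optimal cost, and let
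$\sigma\ge0$ be the least constant that makes the data Euclidean. We say that an
instance has \emph{defect at most $s$} if $\sigma(n-k)\le s\cdot\OPT$. This means
that the shift multiplies the optimal cost by at most $1+s$. The notation
$\tilde O$ hides powers of $\log(k/\eps)$. Gap-ETH is the Gap Exponential Time
Hypothesis, recalled in Section~\ref{sec:lower}.

\begin{theorem}\label{th:main}
Consider $(1+\eps)$-approximation of kernel-$k$-means, $k\ge2$, by randomized
algorithms.
\begin{enumerate}
\item If the distances satisfy the triangle inequality, then time
\[n^{1+o(1)}\,2^{O(k\eps^{-2}\log^2(k/\eps))}\]
suffices.
\item For such instances with defect at most $s$, where $s\ge1$, put
\[h=\frac k\eps\,\min\Big\{s,\frac1\eps\Big\}.\]
Then time $2^{\tilde O(h)}n^{O(1)}$ suffices. Under Gap-ETH, time
$2^{o(h)}n^{O(1)}$ does not.
\item If the triangle inequality may fail by a factor $1+\eta$, for any fixed
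$\eta>0$, then under Gap-ETH no running time of the form $f(k,\eps)\,n^{O(1)}$
suffices.
\end{enumerate}
\end{theorem}

So the answer to question (1) is the triangle inequality. The answer to (2) is an
additional factor $1/\eps$ in the exponent. The answer to (3) is that the shift
gives the optimal exponent, up to logarithmic factors, as long as the defect is
at most $1/\eps$. For larger defects the new algorithm has the better bound.

Section~\ref{sec:background} discusses earlier work.
Sections~\ref{sec:kkm} and~\ref{sec:shift} recall the cost function and the
shift. Section~\ref{sec:upper} presents the algorithm, and
Section~\ref{sec:example} gives an example on which the shift is uninformative.
The lower bounds are proved in Section~\ref{sec:lower}.

\section{The Background}\label{sec:background}

For Euclidean data, approximation schemes whose running time is linear in $n$ go
back to Kumar, Sabharwal and Sen \cite{KSS}. Feldman, Monemizadeh and Sohler
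\cite{FMS} reduced the exponential term to $2^{\tilde O(k/\eps)}$. Conditional
lower bounds for this case are studied in \cite{CKSS,KM}.

For general metrics one may select $k$ of the objects as centers. This
approximates the kernel-$k$-means cost only within a constant factor. Moreover,
the center-based metric problem has no approximation scheme with running time
$f(k,\eps)n^{O(1)}$, under Gap-ETH \cite{CGKLL}. We know of no earlier scheme
with such a running time for kernel-$k$-means on general metrics.

The closest work concerns \emph{metric min-sum clustering}, in which the sum of
dissimilarities inside a cluster is not divided by the size of the cluster.
Fernandez de la Vega, Karpinski, Kenyon and Rabani \cite{FKKR} gave a scheme
whose running time contains the factor $n^{3k}$. Recently Karthik, Lee, Rabani,
Schwiegelshohn and Zhou \cite{KLRSZ} obtained the running time
\[n^{1+o(1)}\,2^{2^{O(k\log(k/\eps))}},\]
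and showed that under Gap-ETH the exponent cannot be $o(k/\eps)$. Our
Theorems~\ref{th:upper} and~\ref{th:lower} cover this objective as well. They
improve both bounds, to $\tilde O(k/\eps^2)$ and $\Omega(k/\eps^2)$ in the
exponent.

For $k=2$, min-sum clustering is the complement of Max-Cut. Mathieu and Schudy
\cite{MS} approximate Max-Cut with additive error $\eps n^2$ in time
$2^{O(1/\eps^2)}n^{O(1)}$; see also \cite{Yar}. The earlier lower bounds known to
us have exponent at most of order $1/\eps$. Corollary~\ref{cor:maxcut} closes
this gap.

Our algorithm builds on the method of Arora, Karger and Karpinski \cite{AKK}.
They guess a sample of the optimum, use it to linearize the objective, and
enforce consistency by a linear program. Replacing objects by nearby sampled
centers is also a familiar device \cite{MP,BJK}. Here these ideas must work for
clusters of very different sizes and diameters, with a sample much shorter than
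$\log n$. The main lower bound uses the randomized Hadamard transform of Ailon
and Chazelle \cite{AC}, and the representation of a real variable by a stack of
threshold units, known from Boltzmann machines \cite{NH}.

\section{Kernel-$k$-means}\label{sec:kkm}

Let $X$ be a set of $n>k$ objects. Let $D$ be a symmetric non-negative matrix with
zero diagonal, and put $d(x,y)=\sqrt{D_{xy}}$. We call $D$ \emph{admissible} if
$d$ satisfies the triangle inequality. Squared Euclidean distances, squared
metrics and metrics themselves are all admissible. The entries of $D$ are
integers, up to a common scale, and each can be accessed directly. Running times
omit factors polynomial in the bit length of an entry.

For a vector $z\ge0$ indexed by objects write
\[|z|=\sum_x z_x,\qquad S(z)=\frac12\sum_{x,y}z_xz_yD_{xy}.\]
For $\gamma\in\{0,1\}$ the costs of a cluster $C$ and of a partition $\CC$ are
\[J_\gamma(C)=\frac{S(\one_C)}{|C|^\gamma},\qquad
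J_\gamma(\CC)=\sum_{C\in\CC}J_\gamma(C).\]
The cost $J_1$ is that of kernel-$k$-means. For Euclidean data it is the sum of
squared distances to the cluster means. The cost $J_0$ is that of min-sum
clustering. Let $\OPT_\gamma$ be the minimum over partitions into at most $k$
clusters. Splitting a random object off a cluster does not increase the expected
cost, so requiring exactly $k$ clusters gives the same minimum.

We use three elementary facts. First, Gower's kernel \cite{Gower} centered at an
object $c$ is
\[F(v,w)=\tfrac12\,(D_{vc}+D_{wc}-D_{vw}),\qquad a(v):=F(v,v)=D_{vc}.\]
It satisfies
\begin{equation}\label{eq:gower}
S(z)=|z|\sum_vz_va(v)-\sum_{v,w}z_vz_wF(v,w).
\end{equation}
The matrix $D$ is admissible exactly when, for every $c$,
\begin{equation}\label{eq:cs}
|F(v,w)|\le\sqrt{a(v)a(w)}\quad\text{for all }v,w.
\end{equation}
Thus admissibility asks for positive semidefiniteness of the $2\times2$ principal
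submatrices only.

Second, by averaging, every cluster $C$ contains a \emph{medoid} $c$ with
\begin{equation}\label{eq:medoid}
\sum_{x\in C}D_{xc}\le 2|C|^{\gamma-1}J_\gamma(C).
\end{equation}

Third, let $D$ be admissible, let $\pi:X\to X$ be any map, and let $w_{xy}\ge0$ be
symmetric weights. The triangle inequality and Minkowski's inequality give
\begin{equation}\label{eq:move}
\Big|\Big(\sum_{x,y}w_{xy}D_{\pi x,\pi y}\Big)^{1/2}
-\Big(\sum_{x,y}w_{xy}D_{xy}\Big)^{1/2}\Big|
\le2\Big(\sum_{x,y}w_{xy}D_{x,\pi x}\Big)^{1/2}.
\end{equation}

\section{The shift transformation and its guarantee}\label{sec:shift}

The least shift that makes $D$ Euclidean is
\[\sigma=\max\{0,\ \max\{\tfrac12v^TDv:\ v\perp\one,\ \|v\|=1\}\}.\]
Indeed, adding $2\sigma$ to the off-diagonal entries of $D$ produces squared
Euclidean distances \cite{Lingoes,Klopotek}. It adds exactly $\sigma(n-k)$ to the
cost $J_1$ of each partition into $k$ clusters.

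Suppose that the defect is at most $s$. A $(1+\frac\eps{1+s})$-approximation of
the shifted instance is then a $(1+\eps)$-approximation of the original one.
Euclidean $k$-means can be approximated within $1+\eps'$ in randomized time
$2^{\tilde O(k/\eps')}n^{O(1)}$ \cite{FMS}. So for $1\le s\le1/\eps$ the shift
gives the running time
\begin{equation}\label{eq:shift}
2^{\tilde O(ks/\eps)}\,n^{O(1)}.
\end{equation}
The defect can be arbitrarily large, however. The next section gives an algorithm
that does not depend on it.

\section{Approximation without an embedding}\label{sec:upper}

\begin{theorem}\label{th:upper}
Let $D$ be admissible, $\gamma\in\{0,1\}$, $k\ge2$ and $0<\eps\le1$. There is a
randomized algorithm with running time
$n^{1+o(1)}2^{O(k\eps^{-2}\log^2(k/\eps))}$ which, with probability at least
$2/3$, returns a partition into at most $k$ clusters of cost at most
$(1+\eps)\OPT_\gamma$.
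\end{theorem}

We drop the index $\gamma$. Fix $\delta\le1/10$, a sufficiently small constant
multiple of $\eps$, such that $1/\delta$ is an integer.

We shall describe each cluster by a short random \emph{sketch}. A sketch defines
linear constraints under which the quadratic function $S$ is almost linear. This
holds whether or not the sketch was guessed correctly, so every guess yields a
valid bound on the cost of its own solution.

\subsection*{The target partition}

Run farthest-first traversal \cite{Gonzalez} to select $k$ centers, and let
$\Delta$ be the largest squared distance of an object from its nearest center. If
$\Delta=0$, we have a partition of cost zero. Otherwise
\[\Delta/n\le\OPT\le2n^2\Delta.\]
The lower bound holds because some $k+1$ objects have pairwise squared distances
at least $\Delta$.

For $\gamma=1$ call a cluster \emph{small} if it has fewer than $1/\delta$ objects.
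All other clusters, and all clusters when $\gamma=0$, are \emph{large}. Small
clusters will be guessed entirely.

\begin{lemma}\label{lem:small}
In time $n\,(k/\delta)^{O(1)}$ one can compute a set $Y$ of $(k/\delta)^{O(1)}$
objects with the following property. Some partition $\CC^*$ into at most $k$
clusters, of cost $J^*\le(1+12\delta)^2\OPT$, has all its small clusters inside
$Y$.
\end{lemma}

\begin{proof}
Only $\gamma=1$ needs proof. Put $p=k/\delta$. If $n\le k+p/\delta^2$, take $Y=X$.
Otherwise select $k+p/\delta^2$ centers by farthest-first traversal, and let
$\varrho$ be their covering radius. Let $Y$ contain the $p$ nearest objects to
each center.

The centers are pairwise at distance at least $\varrho$. So at most $k$ of them
are closer than $\varrho/2$ to the medoid of their optimal cluster. By
\eqref{eq:medoid}, $p\varrho^2\le8\delta^2\OPT$.

Start from an optimal partition. Suppose that $y\notin Y$ lies in a small cluster.
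The $p$ objects listed for the center nearest to $y$ are within $2\varrho$ of $y$.
Small clusters contain fewer than $p$ objects in total, so one of these objects is
in a large cluster. Exchange it with $y$, and repeat. At most $2p$ objects move,
each once. Hence the squared displacements sum to at most
$8p\varrho^2\le64\delta^2\OPT$. Now apply \eqref{eq:move} with $w_{xy}=1/(2|C|)$
for $x,y$ in the same optimal cluster $C$, and $w_{xy}=0$ otherwise. It gives
$\sqrt{J^*}\le(1+12\delta)\sqrt{\OPT}$.
\end{proof}

Each large cluster $C\in\CC^*$ has two \emph{parameters}. The first, $m$, is the
largest number of the form $\lceil(1+\delta)^i\rceil$ not exceeding $|C|$. The
second, $R$, is the least integer power of two with
\[m^{2-\gamma}R\ge2\max\{J(C),J^*/k\}.\]
Then $m\le|C|\le(1+\delta)m$, and $m\ge1/(2\delta)$ if $\gamma=1$. Summing over
the large clusters gives
\begin{equation}\label{eq:sumR}
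\sum m^{2-\gamma}R\le8J^*.
\end{equation}
As $\Delta/n^4\le R\le40n^2\Delta$, there are $O(\delta^{-1}\log^2n)$ possible
pairs $(m,R)$. Only these pairs are used below.

\subsection*{The sketch of a cluster}

Put
\[T=\lceil2k\ln(2n)\rceil,\qquad\Lambda=2T+10k/\delta^2,\qquad
q=\lceil8\delta^{-2}\ln(12\Lambda/\delta^3)\rceil.\]
Given a pair $(m,R)$, a sketch is produced in three steps.

\emph{Step 1.} Repeat $T$ times, or until everything is covered: choose a uniformly
random uncovered object as a center, and cover all objects within distance
$\delta\sqrt R$ of it. If more than $10km/\delta^2$ objects remain uncovered,
abort. Let $\pi x$ be the center that first covered $x$, and let $\pi x=x$ if $x$
is uncovered. Give weight $2m$ to each center and weight $1$ to each uncovered
object. Normalize these weights to a probability distribution $\nu$.

With $z\in[0,1]^X$ we associate the vector
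\[u(v)=\frac1m\sum_{x:\,\pi x=v}z_x.\]
The weights sum to at most $\Lambda m$. Hence $|z|\le2m$ implies
\[u\in\mathcal U:=\{u:\ 0\le u\le\Lambda\nu,\ |u|\le2\}.\]

\emph{Step 2.} Draw $c,y_1,\dots,y_q$ independently from $\nu$. Let $F$ and $a$
refer to Gower's kernel centered at $c$. Put $\hat F(v,w)=F(v,w)$ if both $a(v)$
and $a(w)$ are at most $R/\delta^2$, and $\hat F(v,w)=0$ otherwise. Define
\begin{gather*}
f(v)=\frac1q\sum_{i=1}^q\hat F(v,y_i),\qquad g_u(v)=\sum_w\hat F(v,w)u(w),\\
\varphi_u(v)=\max\big\{0,\ |g_u(v)-f(v)|-2\delta(a(v)+R)\big\}.
\end{gather*}
By \eqref{eq:cs}, $|\hat F|\le R/\delta^2$. So $\varphi_u\le3R/\delta^2$ for
$u\in\mathcal U$.

\emph{Step 3.} Draw test objects $v_1,\dots,v_t$ independently from $\nu$. Here
$t=\lceil18\Lambda^4\delta^{-6}\ln(2/\beta)\rceil$, and $\beta\le1/2$ is fixed
later.

We say that $z\in[0,1]^X$ \emph{fits} the sketch if
\begin{equation}\label{eq:fit}
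1\le|u|\le1+\delta,\qquad\sum_vu(v)a(v)\le4R,\qquad
\frac1t\sum_{i=1}^t\varphi_u(v_i)\le\frac{2\delta R}\Lambda.
\end{equation}
With $t$ auxiliary variables these conditions are linear in $z$. The linear
substitute for $S(z)/m^2$ is
\[\ell(z)=\sum_vu(v)\big(a(v)-f(v)\big).\]
We call the sketch \emph{reliable} if
\[\Big|\frac1t\sum_{i=1}^t\varphi_u(v_i)-\E_{v\sim\nu}\varphi_u(v)\Big|
\le\frac{\delta R}\Lambda\quad\text{for all }u\in\mathcal U.\]

\begin{lemma}\label{lem:reliable}
For any outcome of Steps 1 and 2, the sketch is reliable with probability at least
$1-\beta$.
\end{lemma}

\begin{proof}
For each $v$, the number $\varphi_u(v)$ is a $1$-Lipschitz function of $g_u(v)$.
Let $e_1,\dots,e_t$ be independent random signs. By symmetrization and the
contraction principle \cite{BLM}, the expected supremum of the deviation, in either
direction, is at most
\[\frac2t\,\E\sup_{u\in\mathcal U}\sum_ie_ig_u(v_i)
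\le\frac{2\Lambda}t\sum_w\nu(w)\,\E\Big|\sum_ie_i\hat F(v_i,w)\Big|
\le\frac{2\Lambda R}{\delta^2\sqrt t}\le\frac{\delta R}{2\Lambda}.\]
Changing one test object changes the supremum by at most $3R/(\delta^2t)$. By
McDiarmid's inequality, the supremum exceeds its mean by $\delta R/(2\Lambda)$ with
probability at most $\exp(-t\delta^6/(18\Lambda^2))\le\beta/2$.
\end{proof}

\begin{lemma}\label{lem:linear}
If $z$ fits a reliable sketch, then $|S(z)/m^2-\ell(z)|\le60\delta R$.
\end{lemma}

\begin{proof}
We pass from $S(z)/m^2$ to $\ell(z)$ in four steps.

First, $D_{vw}\le2a(v)+2a(w)$, so $S(u)\le2|u|\sum_vu(v)a(v)\le9R$. By
\eqref{eq:move}, the square roots of $S(z)/m^2$ and $S(u)$ differ by at most
$2\delta\sqrt R$. Hence $|S(z)/m^2-S(u)|\le13\delta R$.

Second, expand $S(u)$ by \eqref{eq:gower} and replace the factor $|u|$ by $1$. The
error is at most $4\delta R$.

Third, replace $F$ by $\hat F$. We have $\sum_vu(v)\sqrt{a(v)}\le\sqrt{8R}$, and
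the terms with $a(v)>R/\delta^2$ contribute at most $4\delta\sqrt R$ to this sum.
By \eqref{eq:cs}, the error is at most
$2\cdot4\delta\sqrt R\cdot\sqrt{8R}\le23\delta R$.

We have now arrived at $\sum_vu(v)(a(v)-g_u(v))$. Finally, replace $g_u$ by $f$.
Reliability and \eqref{eq:fit} give $\E_\nu\varphi_u\le3\delta R/\Lambda$. As
$u\le\Lambda\nu$, the error is at most
\[2\delta\sum_vu(v)(a(v)+R)+\Lambda\,\E_\nu\varphi_u\le15\delta R.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:lucky}
Let $C\in\CC^*$ be large, with parameters $(m,R)$. With probability at least
$\frac18\Lambda^{-(q+1)}$, Step 1 does not abort and the outcome of Steps 1 and 2
is such that $\one_C$ fits the sketch whenever the sketch is reliable.
\end{lemma}

\begin{proof}
Call an object \emph{regular} if its cluster in $\CC^*$ has at least $m$ objects
and it lies within $\delta\sqrt R/2$ of the medoid of that cluster. By
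\eqref{eq:medoid}, the squared distances to the medoids in clusters of at least
$m$ objects sum to at most $2m^{\gamma-1}J^*\le kmR$. So at most
$km+4km/\delta^2\le N_0:=5km/\delta^2$ objects are not regular.

Suppose that $G\ge N_0$ regular objects are uncovered, $G_j$ of them in the $j$-th
cluster. Choosing one of the latter covers all $G_j$ of them. So the next center
covers in expectation at least $\sum_jG_j^2/(2G)\ge G/(2k)$ regular objects. Hence
the expectation of $G\cdot\one\{G\ge N_0\}$ decreases by a factor $1-1/(2k)$ in
each round, and is at most $1/2$ after $T$ rounds. So with probability at least
$1/2$ we end with $G<N_0$, and Step 1 does not abort. Fix such an outcome.

Let $u$ correspond to $z=\one_C$, and put $\mu=u/|u|$. The first condition in
\eqref{eq:fit} holds, and $\mu\le\Lambda\nu$. Imagine for the moment that
$c,y_1,\dots,y_q$ are drawn from $\mu$.

The average of $D$ over $C\times C$ is at most $R$. By \eqref{eq:move}, its average
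under $\mu\times\mu$ is at most $(1+2\delta)^2R\le1.44R$. So with probability at
least $1/2$ the object $c$ satisfies $\E_\mu a\le3R$. This gives the second
condition in \eqref{eq:fit}. Fix such a $c$.

For fixed $v$, the variables $\hat F(v,y_i)$ have mean $g_\mu(v)$. By
\eqref{eq:cs}, their second moment is at most $3a(v)R$ and their absolute value is
at most $\sqrt{a(v)R}/\delta$. Bernstein's inequality gives
\[\Pr\Big[\,|f(v)-g_\mu(v)|>\delta\sqrt{a(v)R}\,\Big]
\le2e^{-q\delta^2/8}\le\frac{\delta^3}{6\Lambda}.\]
Also $|g_u(v)-g_\mu(v)|\le\delta|g_\mu(v)|\le\delta\sqrt{3a(v)R}$. Outside the
displayed event we therefore have $\varphi_u(v)=0$. It follows that the expectation
of $\E_\nu\varphi_u$ is at most $\delta R/(2\Lambda)$. So
$\E_\nu\varphi_u\le\delta R/\Lambda$ with probability at least $1/2$. For a
reliable sketch this gives the third condition in \eqref{eq:fit}.

The suitable tuples $(c,y_1,\dots,y_q)$ thus have probability at least $1/4$ under
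$\mu$. Since $\nu\ge\mu/\Lambda$, they have probability at least
$\frac14\Lambda^{-(q+1)}$ under $\nu$.
\end{proof}

\subsection*{The algorithm}

One \emph{trial} proceeds as follows.
\begin{enumerate}
\item Guess at random the number $k'\le k$ of large clusters. If $\gamma=1$, also
guess at most $k-k'$ disjoint small clusters inside $Y$. Let $J_{\rm small}$ be
their cost, which is zero if there are none.
\item For $j=1,\dots,k'$ guess a pair $(m_j,R_j)$ and draw an independent sketch
for it.
\item Solve the linear program that minimizes $\sum_jm_j^{2-\gamma}\ell_j(z^j)$
over $z^1,\dots,z^{k'}\ge0$. Each $z^j$ must fit its sketch. The sum $\sum_jz^j_x$
must be $0$ for objects $x$ in the small clusters and $1$ for all other objects.
\item Unless a sketch was aborted or the program is infeasible, record the solution
and the number
\[\Psi=J_{\rm small}+\sum_jm_j^{2-\gamma}\big(\ell_j(z^j)+60\delta R_j\big).\]
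\end{enumerate}
The algorithm performs $I$ independent trials, with $\beta=1/(100kI)$, and selects
the recorded solution with the least $\Psi$. It keeps the small clusters of that
solution. It places every other object $x$ in cluster $j$ with probability $z^j_x$,
independently.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Call a trial \emph{lucky} if its guesses agree with $\CC^*$ and the event of
Lemma~\ref{lem:lucky} occurs for every large cluster. This has probability at least
\[(k+1)^{-1}\,(|Y|+1)^{-k/\delta}\,
\big(O(\delta^{-1}\log^2n)\,\Lambda^{q+1}\big)^{-k}
=2^{-O(k\delta^{-2}\log^2\Lambda)}.\]
So for a suitable $I=2^{O(k\delta^{-2}\log^2\Lambda)}$, some trial is lucky with
probability at least $0.99$. By Lemma~\ref{lem:reliable}, all sketches are reliable
with probability at least $0.99$. Assume both events.

In a lucky trial the indicator vectors of the large clusters of $\CC^*$ are
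feasible. Lemma~\ref{lem:linear} and \eqref{eq:sumR} give
\[\Psi\le(1+\delta)J^*+120\delta\cdot8J^*=(1+O(\delta))\OPT.\]
The selected solution obeys the same bound. By Lemma~\ref{lem:linear} it also
satisfies
\[J_{\rm small}+\sum_jm_j^{-\gamma}S(z^j)\le\Psi.\]

For $\gamma=0$ the expected cost of the $j$-th rounded cluster is exactly $S(z^j)$.
Let $\gamma=1$, and condition on two given objects falling into this cluster. The
number $Z$ of its other members is a sum of independent indicators with mean at
least $m_j-2\ge(1-4\delta)m_j$. Therefore
\[\E\frac1{2+Z}\le\int_0^1\E\,\tau^Z\,d\tau
\le\int_0^1e^{-(1-\tau)\E Z}\,d\tau\le\frac1{(1-4\delta)m_j}.\]
In both cases the expected cost of the output is at most
$\Psi/(1-4\delta)=(1+O(\delta))\OPT$. The cost is never below $\OPT$. By Markov's
inequality, the excess is at most $\eps\,\OPT$ with probability at least $0.9$.

It remains to bound the time of a trial. The vectors $z^j$ enter the objective and
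the conditions \eqref{eq:fit} only through $L\le k(t+3)$ linear forms. They range
over the convex hull of the integral assignments. A linear combination of the forms
can be optimized over this hull object by object, in time $O(nL)$. Write the
program with one variable for each integral assignment. Its dual has $O(L)$
variables, and the above optimization is a separation oracle for the dual. The
ellipsoid method \cite{GLS} therefore solves both programs in time
$n\,(L\log n)^{O(1)}$. So a trial takes time $n\,(k\delta^{-1}\log n)^{O(1)}$.

Finally, put $w=k/\delta^2$. Then $\log^2\Lambda=O(\log^2w+(\log\log n)^2)$. If
$w\le\sqrt{\log n}$, then $w(\log\log n)^2=o(\log n)$. Otherwise
$\log\log n\le2\log w$. In both cases $I\le n^{o(1)}2^{O(w\log^2w)}$.
\end{proof}

\section{A numerical example}\label{sec:example}

Take four groups of $100$ identical objects, placed on the vertices of a cycle of
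length four, and let $k=4$. The squared path distances between the groups are
\[\begin{pmatrix}0&1&4&1\\1&0&1&4\\4&1&0&1\\1&4&1&0\end{pmatrix}.\]
The data are admissible. The centered kernel matrix has the non-zero eigenvalues
$200$, $200$ and $-100$, so $\sigma=100$. We obtain the following costs.
\begin{center}
\begin{tabular}{lrr}
partition & $J_1$ & $J_1$ after the shift\\\hline
the four groups & $0$ & $39\,600$\\
$25$ objects of each group in each cluster & $300$ & $39\,900$
\end{tabular}
\end{center}
The second partition carries no information about the groups, yet after the shift
it is within $1\%$ of the optimum. In fact every partition into four clusters is
within $2\%$, since its original cost is at most $2(n-k)=792$. A relative error
guarantee for the original cost forces the four groups.

\section{Lower bounds under non-Euclidean kernels}\label{sec:lower}

We use the randomized form of Gap-ETH \cite{Dinur,MR}. It states that for some
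constants $c,\beta>0$, no randomized algorithm with running time $2^{cN}$
distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from
those in which every assignment violates a fraction $\beta$ of the clauses.

The linear-size reductions of Papadimitriou and Yannakakis \cite{PY} carry this
over to Max-Cut. There are constants $r$ and $\beta_0>0$ for which the following
problem requires time $2^{\Omega(N)}$. Given a graph with $N$ vertices and degrees
at most $r$, and a number $\alpha$, decide whether the maximum cut is at least
$\alpha$ (the \emph{yes case}) or at most $\alpha-\beta_0N$ (the \emph{no case}).
In the proof of the next theorem, all constants depend only on $r$, $\beta_0$ and
the constant in this time bound.

\begin{theorem}\label{th:lower}
Assume Gap-ETH. There are constants $c_0,\eps_0>0$ such that the following holds
for $\gamma\in\{0,1\}$. Let $k\ge2$, $\eps\le\eps_0$ and $1\le s\le1/\eps$ be any
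polynomial-time computable functions of an integer $h$, with
$h\le ks/\eps\le2h$ for all large $h$. Then no randomized algorithm approximates
$\OPT_\gamma$ within $1+\eps$ in time $2^{c_0h}n^{O(1)}$, even on instances of
defect at most $s$ whose off-diagonal entries lie in $[2/3,4/3]$.
\end{theorem}

For these instances both $D$ and $d$ are metrics. The number $k$ may be any fixed
integer, or may grow with $h$.

Let us first explain the idea. Suppose that each cluster encodes $m$ vertices of a
sparse graph. If dissimilarities are perturbed along the edges, only a fraction of
order $1/m$ of the pairs in a cluster is affected, and the relative gap is of order
$1/m$. We instead spread the same information over all pairs by an orthogonal
transformation. The entries then shrink by a factor $\sqrt m$, so we can afford to
magnify them by this factor. The relative gap becomes $1/\sqrt m$.

\subsection*{From Max-Cut to small interactions}

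A \emph{placement problem} has $k$ labels and a set of \emph{pieces}, each with two
allowed labels. It is specified by a symmetric matrix $W_0$ on the pieces, with zero
diagonal, and by numbers $g(x,j)$. A \emph{placement} consists of disjoint sets
$U_1,\dots,U_k$ such that $j$ is allowed for all pieces of $U_j$. It is \emph{full}
if it uses every piece. Its \emph{reward} is
\[\sum_{j=1}^k\Big(\one_{U_j}^TW_0\one_{U_j}+\sum_{x\in U_j}g(x,j)\Big).\]
Matrix norms below are spectral norms.

\begin{lemma}\label{lem:game}
Let $2\le k\le N$. From the graph one can construct, in randomized polynomial time,
a placement problem, an integer $P=\Theta(N/k)$ and a number $V$ with the following
properties.
\begin{enumerate}
\item Each label is allowed for at most $P$ pieces. Moreover $\|W_0\|=O(1)$, the
entries of $W_0$ are $O(P^{-1/2})$, and $|g|=O(1)$.
\item In the yes case, with probability at least $0.9$, some full placement has
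reward at least $V$.
\item In the no case, every full placement has reward at most $V-\beta kP$, where
$\beta\in(0,1]$ is a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the vertices into $\lfloor k/2\rfloor$ blocks of size at most $4N/k$, and
write $b(u)$ for the block of $u$. Each block $b$ has two labels, $b^+$ and $b^-$.
If $k$ is odd, one label is left unused. Let $M$ be the least power of $4$ with
$M\ge8rN/k$.

The first pieces, called \emph{items}, are the vertices and the edges, the latter
oriented arbitrarily. A vertex $u$ is allowed the labels $b(u)^+$ and $b(u)^-$. An
edge $e=(u,v)$ is allowed the labels $b(u)^+$ and $b(v)^-$. In a full placement let
$x_i=\pm1$ be the sign of the label of item $i$. The maximum of
\[\Phi=2\sum_{e=(u,v)}x_e(x_u-x_v)\]
is four times the maximum cut.

For a block $b$ let $p^+$ and $p^-$ be the indicator vectors of the items placed at
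$b^+$ and $b^-$, and put $\xi=\xi^b=p^+-p^-$. For an edge $e=(u,v)$ inside a block,
\[2x_e(x_u-x_v)=(\xi_e+\xi_u)^2+(\xi_e-\xi_v)^2-4.\]
For an edge between different blocks,
\begin{align*}
2x_ex_u&=2(\xi_e+\xi_u)^2-2\xi_e^2-2\xi_u-2&&\text{with }\xi=\xi^{b(u)},\\
-2x_ex_v&=2(\xi_e-\xi_v)^2-2\xi_e^2-2\xi_v-2&&\text{with }\xi=\xi^{b(v)}.
\end{align*}
Consequently
\[\Phi=\sum_b\|G_b\xi^b\|^2+\sum_{\text{items }i}g(i,\text{label of }i)\]
for suitable bounded numbers $g$. Here $G_b$ has $M$ rows, after padding with zero
rows. Its non-zero entries are $\pm1$, with at most two in each row and at most
$2r$ in each column. Thus $\|G_b\|\le2\sqrt r$ and $\|G_b\xi^b\|^2\le4M$.

Let $H$ be an $M\times M$ Hadamard matrix and let $E_b$ be a diagonal matrix of
independent random signs. Put $B_b=M^{-1/2}HE_bG_b$. Then
$\|B_b\xi\|=\|G_b\xi\|$ for all $\xi$, and the entries of $B_b$ are at most
$2r/\sqrt M$ in absolute value.

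We now express $\|B_b\xi^b\|^2$ by interactions with further pieces. Fix a large
constant integer $T$. For each block $b$, row $v\le M$, sign $\tau=\pm1$ and level
$l\in\{1,\dots,T^2\}$, create a piece $y$ with allowed labels $b^+$ and $b^-$. For
every item $i$ set
\[W_0(y,i)=W_0(i,y)=\frac\tau T\,(B_b)_{vi},\qquad
g(y,b^+)=-\frac{2l}{T^2},\qquad g(y,b^-)=0.\]
All other entries of $W_0$ are zero. Each item takes part in at most two blocks, so
$\|W_0\|\le4\sqrt r$. Property 1 holds with $P=(2T^2+1)M$.

Put $w=B_b\xi^b$. The part of the reward that involves $y$ equals
\[\frac{2\tau}T\,(B_bp^-)_v
+\one\{y\text{ is at }b^+\}\cdot\frac2T\Big(\tau w_v-\frac lT\Big).\]
The first terms cancel between $\tau=1$ and $\tau=-1$. So, for a fixed placement of
the items, the best full placement of the new pieces of block $b$ earns
$\sum_v\psi(w_v)$, where
\[\psi(w)=\frac2T\sum_{l=1}^{T^2}\max\Big\{0,\,|w|-\frac lT\Big\}.\]
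Comparing this sum with an integral gives
\[w^2-\frac{2|w|}T-\frac{w^4}{T^2}\le\psi(w)\le w^2.\]

By the upper bound, the reward never exceeds $\Phi$. In the no case it is therefore
at most $4\alpha-4\beta_0N$.

In the yes case fix a placement of the items with $\Phi\ge4\alpha$, independently of
the signs $E_b$. Each $w_v$ is a weighted sum of random signs with variance at most
$4$. Hence $\E|w_v|\le2$ and $\E w_v^4\le48$. The expected difference between $\Phi$
and the best reward is at most $52M/T$ for each block, and so $O(N/T)$ in total. If
$T$ is large enough, this difference is at most $\beta_0N$ with probability at least
$0.9$. Take $V=4\alpha-\beta_0N$, and note that $kP=\Theta(N)$.
\end{proof}

\subsection*{From placements to clusters}

For a symmetric matrix $A$ and a partition $\CC$ define
\[\val(C)=\frac{\one_C^TA\one_C}{|C|},\qquad\val(\CC)=\sum_{C\in\CC}\val(C).\]

\begin{lemma}\label{lem:matrix}
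From the placement problem one can construct in polynomial time an integer
$m=\Theta(N/k)$, a number $V'$ and a symmetric matrix $A$ with zero diagonal on
$n=km$ objects, such that the following holds for some constants $\Gamma,\zeta>0$.
\begin{enumerate}
\item The entries of $A$ are $O(m^{-1/2})$, and $v^TAv\ge-\Gamma\|v\|^2$ for all
$v\perp\one$.
\item Every cluster has $\val(C)\le\Gamma$. If $|C|\le m$, then also
$\val(C)\ge-\Gamma$.
\item If some full placement has reward at least $V$, then some partition into $k$
clusters of size $m$ has value at least $V'$.
\item In the no case, every partition into at most $k$ clusters has value at most
$V'-\zeta k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_0\ge1$ be a constant bound on $\|W_0\|$, and put $Z=10\omega_0^2/\beta$.
Add one constant to all the numbers $g(x,j)$, so that $Z\le g\le Z'$ with
$Z'=O(1)$. This changes the rewards of all full placements equally, and we adjust
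$V$ accordingly. Put $\omega=\omega_0+Z'$. In any placement each label now earns
between $0$ and $\omega P$.

Adding $p$ further pieces to a label changes its reward by at least
\[Zp-2\omega_0\sqrt{pP}\ge-\omega_0^2P/Z=-\beta P/10.\]
So in the no case $V\ge\beta kP$, and
\begin{equation}\label{eq:partial}
\text{every placement, full or not, has reward at most }V-0.9\beta kP.
\end{equation}

Choose, in this order, the constants
\[L=1+\lceil5\omega/\beta\rceil,\qquad
\eta=\Big(\frac\beta{100\,\omega L}\Big)^4,\qquad\kappa=\omega/\eta^2,\]
and put $m=LP$. The objects are of three kinds. There are the pieces. Each piece has
a \emph{shadow}, with the same allowed labels. Finally, if label $j$ is allowed for
$P_j$ pieces, there are $m-P_j$ \emph{anchors} whose only allowed label is $j$. The
number of objects is $n=km$.

Extend $W_0$ to a symmetric matrix $W$. If $j$ is allowed for a piece $x$, put
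$g(x,j)/(2(m-P_j))$ between $x$ and each anchor of $j$. All other new entries are
zero. The new entries have row sums at most $Z'$, so $\|W\|\le\omega$.

Two objects \emph{conflict} if one is an anchor whose label is not allowed for the
other. Let $Q$ be the $0/1$ matrix of conflicts, and put
\[A=W-\frac\kappa m\,Q,\qquad V'=\frac Vm,\qquad\Gamma=\omega+2\kappa,\qquad
\zeta=\frac\beta{2L}.\]

The bound on the entries and property 2 are immediate. Let $e$ be the indicator
vector of the objects that are not anchors. Then $Q=\one\one^T-ee^T-Q'$, where $Q'$
is a symmetric $0/1$ matrix with row sums at most $2m$. Hence
$v^TQv\le2m\|v\|^2$ for $v\perp\one$, and property 1 follows.

Given a full placement, put each piece with the anchors of its label, and its shadow
with the anchors of its other allowed label. Every cluster then has $m$ objects and
no conflicts. The value is the reward divided by $m$. This proves property 3.

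For property 4, note that $V'-\zeta k\ge0$. So it suffices to consider a partition
with $\val(\CC)\ge0$. For such a partition
\[\sum_{C\in\CC}\frac{\one_C^TQ\one_C}{|C|}\le\frac m\kappa\,k\omega=\eta^2n.\]
Call an anchor \emph{settled} if it conflicts with at most a fraction $\eta$ of its
cluster. All but at most $\eta n$ anchors are settled. Suppose that a cluster $C$
contains settled anchors of two labels. Every anchor in $C$ conflicts with one of
these two, so $C$ contains at most $2\eta|C|$ anchors.

Say that a label \emph{owns} a cluster if the cluster contains settled anchors of
this label and of no other. Call an anchor \emph{lost} if its label does not own its
cluster. We have shown that at most $3\eta km$ anchors are lost. Each label has at
least $m/2$ anchors, so at most $6\eta k$ labels own no cluster. There are at most
$k$ clusters, so at most $6\eta k$ labels own more than one. At most $3\sqrt\eta\,k$
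labels have more than $\sqrt\eta\,m$ lost anchors. Call the remaining labels
\emph{good}.

At most $15\sqrt\eta\,k$ labels are not good. Hence at most $15\sqrt\eta\,k$
clusters are not owned by a good label. Each of them has value at most $\omega$.

Let a good label $j$ own the cluster $C_j$. Form $C_j'$ by removing the objects for
which $j$ is not allowed and adding the lost anchors of $j$. Then
\[|C_j\cap C_j'|\ge(1-\eta)|C_j|,\qquad|C_j\cap C_j'|\ge(1-2\sqrt\eta)|C_j'|.\]
So the unit vectors proportional to $\one_{C_j}$ and $\one_{C_j'}$ are at distance
at most $2\eta^{1/4}$. Therefore
\[\val(C_j)\le\frac{\one_{C_j'}^TW\one_{C_j'}}{|C_j'|}+4\omega\eta^{1/4}.\]
The pieces in the sets $C_j'$ form a placement. The numerator above is the reward of
label $j$, which is non-negative, and $|C_j'|\ge m-P$. Let $\rho\le\omega kP$ be the
total reward. Using \eqref{eq:partial} we obtain
\begin{align*}
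\val(\CC)&\le\frac\rho{m-P}+19\omega\eta^{1/4}k\\
&\le\frac{V-0.9\beta kP}m+\frac{\omega kP}{m(L-1)}+\frac{\beta k}{5L}
\le V'-\frac{\beta k}{2L}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $c\in(0,1)$ be a sufficiently small rational constant. For
$0<\theta\le c\sqrt{N/k}$ define
\[D_{xy}=1-\theta A_{xy}\qquad(x\ne y).\]
These entries lie in $[2/3,4/3]$. By property 1 of Lemma~\ref{lem:matrix},
$\sigma\le\theta\Gamma/2$. As $\OPT_1\ge(n-k)/3$, the defect is at most $\theta/c$.

For the kernel-$k$-means cost we have
\[J_1(\CC)=\frac{n-|\CC|}2-\frac\theta2\,\val(\CC).\]
Put $\lambda=(n-k-\theta V')/2$. In the yes case, with probability at least $0.9$,
we have $\OPT_1\le\lambda$. The clusters attaining this bound have size $m$, so also
$\OPT_0\le m\lambda$. In the no case $\OPT_1\ge\lambda+\theta\zeta k/2$.

To bound $J_0$ in the no case, pad a partition to $k$ clusters with empty clusters
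of value zero. Put $t_C=|C|-m$, so that $\sum_Ct_C=0$. By property 2,
$t_C\val(C)\le\Gamma|t_C|$. Hence
\begin{align*}
J_0(\CC)&=\frac{km^2-n}2-\frac{\theta m}2\,\val(\CC)
+\frac12\sum_C\big(t_C^2-\theta\,t_C\val(C)\big)\\
&\ge m\lambda+\frac{\theta\zeta n}2-\frac{k\theta^2\Gamma^2}8
\ge m\lambda+\frac{\theta\zeta n}4.
\end{align*}
In every case $\OPT_1\le2n/3$ and $\OPT_0\le2nm/3$. So for either cost, a
$(1+\eps)$-approximation separates the two cases if $\eps\le\theta\zeta/(3m)$. For
small $c$ this holds whenever $\eps\le c\theta k/N$.

It remains to choose the parameters. Put $c'=c^4/4$ and $\eps_0=c'/4$. Given the
graph, take $h=\lceil N/c'\rceil$, the corresponding $k,\eps,s$, and
$\theta=c^3s/4$. Then
\[N/c'\le ks/\eps\le4N/c'.\]
The left inequality gives $\eps\le c\theta k/N$. The right one gives
$N/k\ge c's/(4\eps)$. This implies $k\le N$. As $1/\eps\ge s$, it also implies
$\theta\le c\sqrt{N/k}$. The defect is at most $\theta/c\le s$, and $n=O(N)$. So an
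algorithm with running time $2^{c_0h}n^{O(1)}$, for small enough $c_0$, would
contradict Gap-ETH.
\end{proof}

\begin{corollary}\label{cor:maxcut}
Under Gap-ETH, no randomized algorithm approximates the maximum cut of unweighted
$n$-vertex graphs with additive error $\eps n^2$ in time $2^{o(1/\eps^2)}n^{O(1)}$.
\end{corollary}

\begin{proof}
Use the above construction with $k=2$ and $\theta$ of order $\sqrt N$. The cost
$J_0$ is the total weight of $D$ minus the weight of the cut. So the maximum cuts of
$D$ in the two cases are separated by $\Omega(n^{3/2})$.

Replace each object by $p$ vertices. For $x\ne y$, join each copy of $x$ to each
copy of $y$ independently with probability $\frac34D_{xy}$. The expected size of a
cut is multilinear in the fractions of copies lying on one side. So its maximum is
$\frac34p^2$ times the maximum cut of $D$. By Hoeffding's inequality and a union
bound, with high probability all cuts are within $(pn)^{3/2}$ of their
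expectations. For a large constant $p$, a gap of $\Omega((pn)^{3/2})$ remains. This
corresponds to $\eps=\Theta(N^{-1/2})$.
\end{proof}

\subsection*{Without the triangle inequality}

The last result uses the following theorem of Manurangsi \cite{Man}; see also
\cite{CGKLL}. Under Gap-ETH, no algorithm with running time $f(k)n^{O(1)}$
distinguishes set systems of size $n$ in which some $k$ sets cover the universe
from those in which any $k$ sets cover at most two thirds of it.

\begin{theorem}\label{th:triangle}
Assume Gap-ETH and fix a rational $\eta\in(0,1]$. No algorithm with running time
$f(k)n^{O(1)}$ approximates $\OPT_1$ within $1+\eta/10$ on instances that satisfy
$d(x,y)\le(1+\eta)(d(x,z)+d(z,y))$ for all $x,y,z$.
\end{theorem}

\begin{proof}
We adapt the coverage reduction of Guha and Khuller \cite{GK}. We may assume that
$k\ge8$. By duplicating all elements we may also assume that the universe has
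$N\ge20(k+1)/\eta$ elements.

The objects are the elements, together with $M=\lceil100N/\eta\rceil$ copies of each
set. Put $D=0$ between any two copies of sets, and $D=4$ between distinct elements.
Between an element and a copy of a set, put $D=1$ if the set contains the element,
and $D=1+\eta$ otherwise. The relaxed triangle inequality holds. We ask for $k+1$
clusters.

Suppose that $k$ sets cover the universe. Assign each element to one of them, and
cluster it with all copies of that set. Put the copies of the other sets into the
last cluster, at no cost. A cluster with $t$ elements costs at most $t+2t^2/M$. So
the total cost is at most $N(1+\eta/50)$.

In the other case, any $k+1$ sets cover at most a fraction
$\frac23\cdot\frac{k+1}k\le\frac34$ of the universe. Consider any partition. For an
element $x$, let $p_x$ be the fraction of the copies in its cluster that contain
$x$, with $p_x=0$ if there are no copies. Selecting a random copy from each cluster
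shows that $\sum_xp_x\le\frac34N$. A cluster with $t$ elements and $q$ copies costs
\[\sum_x\frac{2(t-1)+q\,(1+\eta(1-p_x))}{t+q}\ge\sum_x\big(1+\eta(1-p_x)\big)-2,\]
where $x$ runs over its elements. So the total cost is at least
$N(1+\eta/4)-2(k+1)\ge N(1+0.15\eta)$. This exceeds $(1+\eta/10)\,N(1+\eta/50)$.
\end{proof}

Part 1 of Theorem~\ref{th:main} is Theorem~\ref{th:upper}. Part 2 follows from
\eqref{eq:shift} and Theorems~\ref{th:upper} and~\ref{th:lower}. Part 3 is
Theorem~\ref{th:triangle}.

\section{Concluding remarks}

A Euclidean feature space is not needed to compute nearly optimal
kernel-$k$-means clusters. It is enough that Gower's kernels satisfy the
Cauchy--Schwarz inequality \eqref{eq:cs}, which is a condition on triples of
objects. For fixed $k$ and $\eps$, the algorithm reads a vanishing fraction of the
distance matrix.

Negative eigenvalues do have a price. It is a factor $\min\{s,1/\eps\}$ in the
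exponent, where $s$ measures how much the shift inflates the optimal cost. Under
Gap-ETH, no other efficient way of making the data Euclidean can avoid this price.

The lower bounds are conditional, and the bounds for clustering still differ by
logarithmic factors in the exponent. We have not tried to make the constants
practical. The best ratio achievable in polynomial time when $k$ is unrestricted is
not addressed here.

\end{document}
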